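\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}_n}
\newcommand{\wh}{\widehat}
\newcommand{\br}{\bar\rho}

\title{Quasi-Bayesian Inference with Control Functions without Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Yu (2024) prove a Bernstein--von Mises theorem for the quasi-posterior obtained by inserting a nonparametric control function into a second-stage likelihood. They require point identification and nonsingular information. We remove both requirements for analytic likelihoods, which include the multinomial Probit. With continuous instruments, the quasi-posterior admits a Gaussian process approximation in total variation at every parameter value, under the same first-stage rate $r_n=o(n^{-1/4})$. The approximation is uniform over the parameter space, and tolerates instruments of strength $s_n$, when $\sqrt{n\log n}\,r_n^2=o(s_n)$. This threshold is sharp up to the logarithm. We also construct bootstrap confidence sets that are uniformly valid with no condition on identification or on instrument relevance. At regular points they reproduce the sandwich interval up to an arbitrarily small enlargement.

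\medskip
\noindent Key words: Bernstein--von Mises theorem, control function, partial identification, singular information, weak instruments
\end{abstract}

\maketitle

\section{Introduction}

Control functions allow a researcher to keep a likelihood for the outcome when some regressors are endogenous. One estimates the first-stage residuals and treats them as covariates. In discrete choice models the resulting likelihood is easier to sample than to maximize, which makes a Bayesian second stage attractive. These models, however, are often poorly identified. The likelihood of a multinomial Probit can be nearly flat in the error covariance (Keane, 1992). A latent class model with a redundant class is not identified at all, and instruments may be weak.

To be specific, let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. The exogenous vector $Z\in\R^d$ contains the included covariates $W$, and the endogenous vector $X\in\R^J$ satisfies
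\[
X=\zeta_0(Z)+v,\qquad \E_0[v\mid Z]=0 .
\]
Given $(X,Z)$, the outcome has density $p_{\theta_0}(\cdot\mid S)$ with respect to a $\sigma$-finite measure $\nu$, where $S=(W,X,v)$ and $\theta_0\in\Theta\subset\R^p$. A first-stage estimator $\wh\zeta_n$ gives $\wh v_i=X_i-\wh\zeta_n(Z_i)$ and $\wh S_i=(W_i,X_i,\wh v_i)$. For a prior $\Pi$, the quasi-posterior is
\begin{equation}
\Pi_n(d\theta)\propto e^{\ell_n(\theta)}\,\Pi(d\theta),\qquad \ell_n(\theta)=\sum_{i=1}^n\log p_\theta(Y_i\mid\wh S_i).
\end{equation}

Theorem 2.1 of Liu and Yu (2024) shows that $\Pi_n$ is asymptotically normal when $\wh\zeta_n$ converges at a rate $r_n=o(n^{-1/4})$. Their Theorem 2.2 justifies bootstrapping its mean. Both results concern a fixed, point identified $\theta_0$ with a positive definite information matrix. Their Remark 3.1 poses the extension to partial identification as an open problem.

The first stage is what makes this extension difficult. Along a direction in which the true likelihood is flat, the estimated likelihood can vary by an amount of order $nr_n^2$, which diverges. First-stage noise can therefore pass for information about $\theta$. In Proposition \ref{prop:sharp} it drives the quasi-posterior to a single wrong point of the identified set.

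We obtain three results for analytic likelihoods.

First, we prove a Bernstein--von Mises (BvM) theorem without identification (Theorem \ref{thm:bvm}). With strong, continuously distributed instruments it holds at \emph{every} $\theta_0\in\Theta$ under the rate $o(n^{-1/4})$, with convergence of all moments. At regular points it reduces to the conclusion of Liu and Yu.

Second, the theorem holds uniformly in $\theta_0$, and for instruments of strength $s_n$, if $\sqrt{n\log n}\,r_n^2=o(s_n)$. It can fail when $\sqrt n\,r_n^2$ is of order $s_n$.

Third, inference remains possible beyond this threshold. We penalize the quasi-likelihood ratio for its sensitivity to the control variable and calibrate it by a multiplier bootstrap. The resulting confidence sets are uniformly valid even for discrete or irrelevant instruments (Theorem \ref{thm:boot}). With sufficiently relevant instruments they cover the whole identified set with asymptotically exact probability, and they shrink to it at the root-$n$ rate in the likelihood metric.

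In exchange we assume an additive first stage, an analytic likelihood, bounded regressors and a compact parameter space. The abstract theorem of Liu and Yu does not require these, although their Probit application has all four features.

\subsection{Related Literature}
Chernozhukov and Hong (2003) developed the asymptotics of quasi-posteriors in identified models. Javurek, Frauen, Wang and Feuerriegel (2026) allow plug-in nuisance estimates through orthogonal losses. Without identification, the closest work is Chen, Christensen and Tamer (2018). They use contours of a quasi-posterior as confidence sets for identified sets, assuming a quadratic expansion in a reduced-form parameter. Liu and Shao (2003) obtain likelihood ratio expansions from a Donsker condition on normalized likelihood ratios. Andrews and Mikusheva (2022) study quasi-Bayes rules in weakly identified GMM. These three papers do not analyze the effect of a nonparametrically generated regressor.

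Watanabe (2009) describes posteriors in singular parametric models at a fixed true distribution. Our main tool, Lemma \ref{lem:series}, adapts his argument of resolving singularities and dividing the log-likelihood ratio by a monomial. Its conclusion is akin to the Bernstein inequalities for analytic families of Roytwarf and Yomdin (1997). We use it to bound the dependence of likelihood ratios on the control variable.

Identification-robust confidence sets are available for parametric likelihoods (Wasserman, Ramdas and Balakrishnan, 2020; Ekvall and Bottai, 2022), and for moments that are affine in the parameter and use machine-learned instruments (F.~Yu, 2026). Frazier, Renault, Zhang and Zhao (2020) test for weak identification in discrete choice models. We know of no earlier BvM theorem, or rate result for uniformly valid confidence sets, that allows both a nonparametric control function and arbitrary singularities in the second stage. The bias behind our sharpness example is the classical many-instrument bias (Nagar, 1959; Bekker, 1994).

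\subsection{Organization}
Section 2 states the assumptions, the BvM theorem and the bootstrap theorem. Section 3 verifies the assumptions in the Petrin--Train model, and Section 4 concludes. Appendix A proves the main results from the lemmas in Appendix B.

\subsection{Notations}
We write $P_0$ and $\E_0$ for probability and expectation under the true law, which may depend on $n$, and $\E^*$ for expectation given the data. The phrase ``with probability approaching one'' is shortened to w.p.a.1. The Euclidean norm is $|\cdot|$ and the norm of $\ell^1$ is $\|\cdot\|_1$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. A generic value of $S$ is denoted by $\sigma$, and $S\oplus t=(W,X,v+t)$. The derivative $\partial_v$ holds $(W,X)$ fixed. Integrals $\int dt$ are with respect to the uniform probability on $[-1,1]^J$.

\section{Main Theoretical Results}

\subsection{Assumptions and Discussions}
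Let $f_{\theta,\theta'}(y,\sigma)=\log p_\theta(y\mid\sigma)-\log p_{\theta'}(y\mid\sigma)$, and define
\begin{align*}
\rho^2(\theta,\theta')&=\E_0 f_{\theta,\theta'}(Y,S)^2,\\
D_\kappa^2(\theta,\theta')&=\E_0\int\big[f_{\theta,\theta'}(Y,S\oplus\kappa t)-f_{\theta,\theta'}(Y,S)\big]^2dt .
\end{align*}
The first quantity measures how well the data separate two parameters. The second measures how much their likelihood ratio reacts to an error of size $\kappa$ in the control variable. The identified set is $\Theta_I=\{\theta:\rho(\theta,\theta_0)=0\}$.

Let $\dot l$ be the score at $\theta_0$ and let $V_0=\E_0\dot l\dot l^\top$. We call $\theta_0$ \emph{regular} if it is interior, $\Theta_I=\{\theta_0\}$, and $V_0$ is nonsingular.

\begin{assumption}[Design]\label{as:design}
$\zeta_0(Z)=AW+B\xi(Z)$, where $\xi:\R^d\to\R^J$ is an unknown measurable function. The function $\xi$ and the law of $(Z,v)$ are fixed, and $Z$, $v$, $\xi(Z)$ are bounded. The triple $\gamma=(\theta_0,A,B)$ may depend on $n$, with the matrices $A,B$ bounded.
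\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
$\Theta$ is compact and convex, has nonempty interior, and is defined by finitely many polynomial inequalities. The prior density $\pi$ is bounded and bounded away from zero on $\Theta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For every compact box $\mathcal S$ there are a complex neighborhood of $\Theta\times\mathcal S$ and a measurable function $M\ge1$ with the following properties. For each $y$, the map $(\theta,\sigma)\mapsto\log p_\theta(y\mid\sigma)$ extends holomorphically to this neighborhood, with modulus at most $M(y)$. For every $q$, $\sup_{\Theta\times\mathcal S}\int M^qp_\theta(\cdot\mid\sigma)\,d\nu<\infty$.
\end{assumption}

The next two assumptions involve a scale $\kappa_n\in(0,1]$. The first also involves a factor $a_n$, which is either $1$ or $\sqrt{\log n}$.

\begin{assumption}[First-stage Estimation]\label{as:first}
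The estimator $\wh\zeta_n$ depends only on $(X_i,Z_i)_{i\le n}$. Its errors $\Delta_i=\wh\zeta_n(Z_i)-\zeta_0(Z_i)$ satisfy the following.

(i) $\max_i|\Delta_i|\le\kappa_n$ w.p.a.1, and $n^{-1}\sum_i|\Delta_i|^2=O_P(r_n^2)$, where $r_n\ge a_n/\sqrt n$ and
\begin{equation}\label{rate}
a_n\sqrt n\,r_n^2=o(\kappa_n).
\end{equation}

(ii) For an $\R^J$-valued function $h$, put $h_i=h(W_i,v_i,\xi(Z_i))$ and
\[
R_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\big\{h_i^\top\Delta_i-\E_0[h_i\mid Z_i]^\top v_i\big\}.
\]
Then $R_n(h^{(n)})=o_P(1/a_n)$ for every nonrandom sequence of smooth functions $h^{(n)}$ that is bounded in $C^k$ for each $k$.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
$D_{\kappa_n}(\theta,\theta_0)\le C\rho(\theta,\theta_0)$ for all $\theta\in\Theta$ and all $n$.
\end{assumption}

The choice $A=0$, $B=I$ in Assumption \ref{as:design} gives an arbitrary fixed first stage, and a nearly singular $B$ gives weak instruments. For finitely many outcomes, Assumption \ref{as:smooth} says that the choice probabilities are positive and real analytic. When $a_n=1$ and $\kappa_n$ is constant, \eqref{rate} is the usual condition $r_n=o(n^{-1/4})$. Part (ii) is the linear representation familiar from Newey (1994). No entropy condition is placed on $\wh\zeta_n$.

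Assumption \ref{as:rel} takes the place of identification. It is implied by regularity, and it is also implied by a condition on the instruments alone.

\begin{proposition}\label{prop:rel}
Under Assumptions \ref{as:design} to \ref{as:smooth}, Assumption \ref{as:rel} holds in each of the following cases.

(i) $\gamma$ is fixed and $\theta_0$ is regular.

(ii) The smallest singular value of $B$ is at least $\kappa_n$, and the law of $(v,\xi(Z))$ given $W$ almost surely has a nonzero absolutely continuous component. Here $\theta_0\in\Theta$ is arbitrary, and $C$ does not depend on it.
\end{proposition}

\subsection{Large Sample Behaviors of Quasi-Posteriors}
For a function $f(y,\sigma)$ let $H_\theta f(\sigma)=\int f(y,\sigma)\,\partial_vp_\theta(y\mid\sigma)\,d\nu(y)$. Define $\Gamma f=\Gamma_1f+\Gamma_2f$, where
\[
\Gamma_1f=v^\top\E_0[H_{\theta_0}f(S)\mid Z],\qquad \Gamma_2f=f(Y,S)-\E_0[f(Y,S)\mid S].
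\]
These are the contributions of the two stages, and they are uncorrelated. Let $G_n$ be a centered Gaussian process on $\Theta$ with the covariance function of $\theta\mapsto\Gamma f_{\theta,\theta_0}$. The approximating measure is
\begin{equation}
\Pi_n^G(d\theta)\propto\exp\Big\{\sqrt n\,G_n(\theta)-\frac n2\rho^2(\theta,\theta_0)\Big\}\Pi(d\theta).
\end{equation}
Its law does not depend on which first-stage estimator is used.

\begin{theorem}[Posterior Measures]\label{thm:bvm}
Let Assumptions \ref{as:design} to \ref{as:rel} hold. On an extension of the probability space there is a version of $G_n$, with continuous paths, for which the following statements are true.

(i) If $\gamma$ is fixed and $a_n=1$, then for every $m\ge0$,
\begin{equation}\label{tvm}
\int\big(1+\sqrt n\rho(\theta,\theta_0)\big)^m\,|\Pi_n-\Pi_n^G|(d\theta)=o_P(1),
\end{equation}
and $\int(1+\sqrt n\rho(\theta,\theta_0))^m\,\Pi_n(d\theta)=O_P(1)$.

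(ii) If $a_n=\sqrt{\log n}$, then, with $\gamma$ allowed to depend on $n$,
\begin{equation}\label{tv}
\|\Pi_n-\Pi_n^G\|_{TV}=o_P(1).
\end{equation}
\end{theorem}

Assumption \ref{as:first} does not involve $\theta_0$. Hence, in case (ii) of Proposition \ref{prop:rel}, \eqref{tvm} holds at every $\theta_0$ and \eqref{tv} holds uniformly over $\Theta$. This includes boundary points, singular points, and sequences approaching them at any rate. At a regular point we recover the conclusion of Liu and Yu (2024, Theorem 2.1), with no need for continuous instruments. Let $\wh\theta_n$ maximize $\ell_n$ and let $\Omega_0=\operatorname{Var}(\Gamma\dot l)$.

\begin{corollary}\label{cor:reg}
Let Assumptions \ref{as:design} to \ref{as:first} hold with $\kappa_n=a_n=1$. Suppose that $\gamma$ is fixed, $\theta_0$ is regular, and $\pi$ is continuous at $\theta_0$. Let $\tilde\pi_n$ be the quasi-posterior density of $\sqrt n(\theta-\wh\theta_n)$, and let $\pi_\infty$ be the $N(0,V_0^{-1})$ density. Then, for every $m\ge0$,
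\[
\int(1+|h|)^m|\tilde\pi_n(h)-\pi_\infty(h)|\,dh=o_P(1),\qquad
\sqrt n(\wh\theta_n-\theta_0)\Rightarrow N(0,V_0^{-1}\Omega_0V_0^{-1}).
\]
\end{corollary}

A linear example shows that neither \eqref{rate} nor Assumption \ref{as:rel} can be omitted. Let $Z\sim U[0,1]$, $v\sim U[-\sqrt3,\sqrt3]$ and $\epsilon\sim N(0,1)$ be independent, and let
\begin{equation}\label{linear}
X=s_n\xi(Z)+v,\qquad Y=\beta X+\lambda v+\epsilon,\qquad \xi(z)=\sqrt3(2z-1).
\end{equation}
The prior for $\theta=(\beta,\lambda)$ is uniform on $[-2,2]^2$, and $\theta_0=(0,1)$. The first stage is piecewise linear least squares on $K/2$ equal intervals, so that $r_n^2=K/n$.

\begin{proposition}\label{prop:sharp}
(i) Let $s_n=n^{-b}$ with $0<b<1/2$, and let $K/(\sqrt ns_n)\to k\in(0,\infty)$. With $\kappa_n=s_n$, all assumptions of Theorem \ref{thm:bvm}(ii) hold except \eqref{rate}, and $\sqrt nr_n^2/\kappa_n\to k$. No version of $G_n$ satisfies \eqref{tv}.

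(ii) Let $s_n=0$ and $K\asymp n^{1/4}$. Assumptions \ref{as:design} to \ref{as:first} hold with $\kappa_n=1$. However, $\Pi_n$ concentrates at $(1,0)$, and \eqref{tv} fails.
\end{proposition}

\subsection{Validity of Bootstrap Inference}
Bootstrapping the quasi-posterior mean is not valid in this generality. If a coordinate is absent from the likelihood and a priori independent of the others, every replication returns its prior mean. Contours of $\ell_n$ are also unreliable: in Proposition \ref{prop:sharp}(ii), $\max\ell_n-\ell_n(\theta_0)$ diverges. We therefore modify the contours.

Let $\wh\rho^2$ and $\wh D^2$ be the sample versions of $\rho^2$ and $D^2_{\kappa_n}$, computed from $(Y_i,\wh S_i)$. For a candidate value $\theta'$, define the penalized ratio
\begin{equation}
Q_{\theta'}(\theta)=2\{\ell_n(\theta)-\ell_n(\theta')\}-n\wh D^2(\theta,\theta').
\end{equation}
The penalty discounts any evidence against $\theta'$ that errors in the control variable could have produced.

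To calibrate it, partition the support of $Z$ into $o(n)$ nonrandom cells whose largest diameter tends to zero. Let $\bar H_{i,\theta'}f$ be the average of $H_{\theta'}f(\wh S_k)$ over the observations $k$ in the cell of $Z_i$. With independent standard normal multipliers $N_i$, set
\begin{align*}
\wh\psi_{i,\theta'}(f)&=f(Y_i,\wh S_i)-\int f(y,\wh S_i)p_{\theta'}(y\mid\wh S_i)\,d\nu(y)+\wh v_i^\top\bar H_{i,\theta'}f,\\
G^*_{\theta'}(f)&=n^{-1/2}\sum_{i=1}^nN_i\wh\psi_{i,\theta'}(f),\\
Q^*_{\theta'}(\theta)&=2\sqrt n\,G^*_{\theta'}(f_{\theta,\theta'})-n\wh\rho^2(\theta,\theta')-n\wh D^2(\theta,\theta').
\end{align*}
The first stage is not re-estimated. For a parameter of interest $\varphi(\theta)$, where $\varphi$ is any function, let
\[
T_n(\theta')=\sup_{\theta\in\Theta}Q_{\theta'}(\theta)-\sup_{\theta:\,\varphi(\theta)=\varphi(\theta')}Q_{\theta'}(\theta).
\]
Define $T_n^*(\theta')$ in the same way from $Q^*_{\theta'}$, and let $\wh q_n(\theta')$ be its conditional $(1-\alpha)$-quantile. With $\wh\Theta=\{\theta'\in\Theta:\sup_\Theta Q_{\theta'}\le1/\kappa_n\}$, the confidence set is
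\begin{equation}
\mathcal C_n(\varphi,\varepsilon)=\big\{\varphi(\theta'):\theta'\in\wh\Theta,\ T_n(\theta')\le\wh q_n(\theta')+\varepsilon\big\}.
\end{equation}
The use of a preliminary set follows Berger and Boos (1994), and the small constant $\varepsilon$ follows Andrews and Shi (2013). We write $\mathcal C_n$ for the set obtained when $\varphi$ is the identity and $\varepsilon=0$.

\begin{theorem}[Bootstrap Validity]\label{thm:boot}
Let Assumptions \ref{as:design} to \ref{as:first} hold with $a_n=1$ and $\kappa_n\to0$, where $\gamma$ may depend on $n$. Let $0<\alpha<1/2$.

(i) For every $\varphi$ and every $\varepsilon>0$, $\liminf_nP_0\{\varphi(\theta_0)\in\mathcal C_n(\varphi,\varepsilon)\}\ge1-\alpha$.

(ii) If the trace of $V_0$ is bounded away from zero, then $P_0\{\theta_0\in\mathcal C_n\}\to1-\alpha$.

(iii) Suppose that Assumption \ref{as:rel} holds at a scale $s_n\le1$ with $\kappa_n=o(s_n)$. Then w.p.a.1, $\theta_0\in\mathcal C_n$ if and only if $\Theta_I\subset\mathcal C_n$. Moreover, $\sup_{\theta\in\mathcal C_n}\rho(\theta,\theta_0)=O_P(n^{-1/2})$.

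(iv) Suppose that $\gamma$ is fixed, $\theta_0$ is regular, and $\varphi(\theta)=\theta_j$. Then $\mathcal C_n(\varphi,\varepsilon)$ is within Hausdorff distance $o_P(n^{-1/2})$ of the interval with endpoints
\[
\wh\theta_{n,j}\pm n^{-1/2}\big\{z_{1-\alpha/2}^2(V_0^{-1}\Omega_0V_0^{-1})_{jj}+\varepsilon(V_0^{-1})_{jj}\big\}^{1/2},
\]
where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{theorem}

Parts (i) and (ii) do not use Assumption \ref{as:rel}, and they permit $B=0$. The trace condition allows $V_0$ to have rank one. Part (iv) shows that the loss of length at regular points can be made as small as desired.

\begin{remark}
The sets require optimization for each candidate $\theta'$, so they can cost more to compute than a posterior mean. We make no claim of computational advantage.
\end{remark}

\section{The Petrin--Train Model}
In the Probit model of Petrin and Train (2010), the outcome $Y\in\{0,\dots,J\}$ is the alternative with the highest utility. Alternative $0$ has utility zero, and alternative $j\ge1$ has utility
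\[
\mu_j+W^\top b_j+\beta X_j+\lambda v_j+\epsilon_j ,\qquad \epsilon\mid X,Z\sim N(0,\Sigma),\quad\Sigma_{11}=1 .
\]
We let the coefficients range over a box, and we confine the eigenvalues of $\Sigma$ to $[\underline c,\bar c]$, where $0<\underline c<1<\bar c$. We also allow mixtures of a fixed number of such models, with weights in the closed simplex. Classes may thus be empty or may coincide. These parameter spaces satisfy Assumption \ref{as:prior}, and we take any prior allowed there.

\begin{assumption}\label{as:pt}
$Z$ has a density on $[0,1]^d$ that is bounded and bounded away from zero. The error $v$ is bounded, centered and independent of $Z$. The function $\xi$ is H\"older of order $\tau>d/2$. The first stage is least squares on piecewise polynomials of degree $\lceil\tau\rceil$ over equal cubes, with $K\asymp n^{d/(2\tau+d)}$ coefficients per equation.
\end{assumption}

The requirement $\tau>d/2$ is the one in Assumption 3.2 of Liu and Yu (2024). Put $\eta=(2\tau-d)/(4\tau+2d)>0$.

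\begin{proposition}\label{prop:pt}
Let Assumptions \ref{as:design} and \ref{as:pt} hold in the model above.

(i) Suppose that $(v,\xi(Z))$ has a conditional density given $W$. Let $s_n$ be the smallest singular value of $B$, and suppose that $n^{\eta}s_n/\sqrt{\log n}\to\infty$. Then \eqref{tv} holds uniformly over $\theta_0\in\Theta$. If $(A,B)$ is fixed, \eqref{tvm} holds at every $\theta_0$.

(ii) Let $\kappa_n=\min(1,n^{-\eta}\log n)$. With no further condition, the coverage statements in Theorem \ref{thm:boot}(i) and (ii) hold uniformly over $\theta_0\in\Theta$ and over bounded sets of $(A,B)$.
\end{proposition}

\section{Conclusion}
For analytic second stages, the BvM theorem with a nonparametric control function needs neither identification nor nonsingular information. Continuous instruments whose strength dominates $\sqrt{n\log n}\,r_n^2$ make it uniform over the parameter space. A penalized likelihood ratio gives valid inference even when that condition fails. We do not know whether the logarithm can be removed from Theorem \ref{thm:bvm}(ii). It is not needed for the pointwise theorem or for the confidence sets.

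\appendix
\section{Proofs of Main Results}

We first fix notation for both appendices. Put $\br^2=\rho^2+D_{\kappa_n}^2$. Assumption \ref{as:smooth} gives $\br(\theta,\theta')\le C|\theta-\theta'|$. For $u=(w,v,\xi,t)$, let
\[
L_nu=(w,\ Aw+B\xi+v,\ v+\kappa_nt).
\]
The points $U_i=(W_i,v_i,\xi(Z_i),0)$ and $\wh U_i=(W_i,v_i,\xi(Z_i),-\Delta_i/\kappa_n)$ satisfy $L_nU_i=S_i$ and $L_n\wh U_i=\wh S_i$. We work on the event $\max_i|\Delta_i|\le\kappa_n$, which depends only on the first-stage data.

Apply Lemma \ref{lem:series} as follows. The first block is $(W,v,\xi(Z))$, in a box whose interior contains its support. The second block is an independent uniform vector on $[-1,1]^J$, in the box $[-2,2]^J$. Since $e^{-M(y)}\le p_{\theta_0}(y\mid S)$, the $L^2(\mu)$ norm in that lemma is at most $\sqrt2\,\br$. After rescaling the $e_j$, we obtain for all $\theta,\theta'$
\begin{equation}\label{rep}
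f_{\theta,\theta'}(y,L_nu)=\br(\theta,\theta')\sum_jc_je_j(y,u),\qquad |c_j|\le1,\quad\|e_j\|\le C_qj^{-q}\ \text{ for all }q .
\end{equation}
This holds for $y$ outside a fixed null set, $(w,v,\xi)$ in the support, and $t\in[-2,2]^J$. On that set Cauchy's estimates give
\begin{equation}\label{bern}
|f_{\theta,\theta'}(y,L_nu)|+|\partial_tf_{\theta,\theta'}(y,L_nu)|\le C\br(\theta,\theta')M(y).
\end{equation}

The operations $H_\theta$, $\Gamma$ and $G^*_{\theta'}$ extend to functions of $(y,u)$ by evaluating them at $U_i,\wh U_i$ in place of $S_i,\wh S_i$. They may be applied to \eqref{rep} term by term. For the pair $(\theta,\theta_0)$, fix a nonrandom coefficient vector $\mathbf c_\theta$ in \eqref{rep}, and write
\[
x_\theta=\sqrt n\,\br(\theta,\theta_0),\qquad\Lambda_n(\theta)=\ell_n(\theta)-\ell_n(\theta_0).
\]
With the Gaussian vector $g_n\in\ell^1$ of Lemma \ref{lem:couple}, define
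\[
\sqrt n\,G_n(\theta)=x_\theta\,\mathbf c_\theta\cdot g_n,\qquad \Lambda_n^G(\theta)=\sqrt n\,G_n(\theta)-n\rho^2(\theta,\theta_0)/2 .
\]
This $G_n$ has the required covariance. Every continuous linear functional of $g_n$ with variance zero vanishes on the support of $g_n$. Hence, almost surely, $|G_n(\theta)-G_n(\theta')|\le\br(\theta,\theta')\|g_n\|_1$ for all pairs, and the paths are continuous.

When $\theta_0$ is fixed and regular, we also use the Taylor series $\log p_\theta=\sum_{\mathbf j}l_{\mathbf j}(\theta-\theta_0)^{\mathbf j}$. For small $R$, the functions $R^{|\mathbf j|}l_{\mathbf j}(y,L_nu)$ have norms at most $2^{-|\mathbf j|}$, and we add them to the list $(e_j)$. Their dependence on $n$ is harmless, because the lemmas use only the bounds on $\|e_j\|$. For $\theta,\theta'$ within a small distance $\delta$ of $\theta_0$, this gives
\begin{equation}\label{taylor}
f_{\theta,\theta'}=(\theta-\theta')^\top\dot l+C\delta|\theta-\theta'|\sum_jc_je_j,\qquad|c_j|\le1 .
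\end{equation}
Together with compactness and $\Theta_I=\{\theta_0\}$, it follows that
\begin{equation}\label{lower}
\rho(\theta,\theta')\ge c|\theta-\theta'|\quad\text{for all }\theta\in\Theta\text{ and all }\theta'\text{ near }\theta_0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:rel}]
Part (i) follows from \eqref{lower} and $\br(\theta,\theta_0)\le C|\theta-\theta_0|$.

For (ii), apply Lemma \ref{lem:series} with the blocks $W$ and $(v,\xi(Z))$, and with $L(w,v,\xi)=(w,Aw+B\xi+v,v)$. Let the second box contain all points within distance $2\sqrt J$ of the support of $(v,\xi(Z))$. The $L^2(\mu)$ norm is now at most $\rho$. An error in the control variable can be written as a shift of the instrument:
\[
S\oplus\kappa_nt=L\big(W,\ v+\kappa_nt,\ \xi(Z)-\kappa_nB^{-1}t\big).
\]
For $t\in[-1,1]^J$ the argument lies in the box, because $|\kappa_nB^{-1}t|\le\sqrt J$. The lemma gives $|f_{\theta,\theta_0}(Y,S\oplus\kappa_nt)|\le C\rho(\theta,\theta_0)M(Y)$, which implies the claim.
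\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
By Assumption \ref{as:rel}, $x=\sqrt n\rho(\theta,\theta_0)$ satisfies $x\le x_\theta\le Cx$. By Lemma \ref{lem:expand} and the definition of $G_n$, there is $b_n=O_P(1)$ such that w.p.a.1 both $\Lambda_n$ and $\Lambda_n^G$ are at most $b_nx-cx^2$ on $\Theta$, and at least $-b_n$ on $\{x\le1\}$. Both normalizing constants are thus at least $e^{-b_n}\Pi\{x\le1\}$.

(i) By Lemma \ref{lem:mass}(ii), $\Pi\{x\le k+1\}\le C(k+1)^q\,\Pi\{x\le1\}$. For an integer $R\ge0$, the integral of $(1+x)^m$ over $\{x\ge R\}$ under either $\Pi_n$ or $\Pi_n^G$ is therefore at most
\[
Ce^{b_n}\sum_{k\ge R}(k+2)^{m+q}e^{b_n(k+1)-ck^2}.
\]
This is $O_P(1)$ for $R=0$, and it can be made arbitrarily small in probability by taking $R$ large. For fixed $R$, Lemma \ref{lem:expand}(i) gives $\sup_{x<R}|\Lambda_n-\Lambda_n^G|=o_P(1)$. The two measures conditioned on $\{x<R\}$ then have density ratio $1+o_P(1)$, uniformly. Letting $n\to\infty$ and then $R\to\infty$ proves \eqref{tvm}.

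(ii) By Lemma \ref{lem:mass}(i), $\Pi\{x\le1\}\ge cn^{-p/2}$. W.p.a.1, both measures give mass at most $Ce^{b_n}n^{p/2-cR^2/2}$ to $\{x>R\sqrt{\log n}\}$. This is $o_P(1)$ for a large fixed $R$. On the complement, Lemma \ref{lem:expand}(i) with $a_n=\sqrt{\log n}$ gives $\sup|\Lambda_n-\Lambda_n^G|=o_P(1)$, and \eqref{tv} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Assumption \ref{as:rel} holds by Proposition \ref{prop:rel}(i). By \eqref{taylor} and Lemma \ref{lem:expand}(i), uniformly over bounded $h$,
\begin{equation}\label{lan}
\Lambda_n(\theta_0+h/\sqrt n)=h^\top\dot g_n-\tfrac12h^\top V_0h+o_P(1),\qquad\dot g_n\sim N(0,\Omega_0).
\end{equation}
By \eqref{lower} and Lemma \ref{lem:expand}(iii), the left side is at most $O_P(1)|h|-c|h|^2$ everywhere. Hence $\sqrt n(\wh\theta_n-\theta_0)=V_0^{-1}\dot g_n+o_P(1)$. Complete the square in \eqref{lan} and use the continuity of $\pi$ on bounded sets of $h$. The preceding bound controls the tails, and the result follows.
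\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Assumption \ref{as:smooth} holds with $M(y)=C(1+y^2)$. The claims about Assumptions \ref{as:first} and \ref{as:rel} follow from Lemma \ref{lem:ls}, with $d=\tau=1$ and $b_K=0$, and from Proposition \ref{prop:rel}(ii).

Write the data as $n$-vectors and let $P$ be the first-stage projection. Then $\wh X=s_n\xi+Pv$ and $\wh v=(I-P)v$ are orthogonal, and $\beta X+\lambda\wh v=\beta\wh X+(\beta+\lambda)\wh v$. Before truncation to $\Theta$, the quasi-posterior makes $\beta$ and $\beta+\lambda$ independent, with
\[
\beta\sim N\big(\wh X^\top Y/|\wh X|^2,\ |\wh X|^{-2}\big),\qquad
\beta+\lambda\sim N\big(1+\wh v^\top\epsilon/|\wh v|^2,\ |\wh v|^{-2}\big).
\]
W.p.a.1, $P$ has rank $K$, and then $v^\top Pv$ has conditional mean $K$ and variance $O(K)$. In particular, $\beta+\lambda$ concentrates at $1$.

(i) Here $|\wh X|^2=ns_n^2(1+o_P(1))$ and
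\[
\frac{\wh X^\top Y}{|\wh X|}=\frac{s_n\xi^\top v+v^\top Pv}{|\wh X|}+\frac{\wh X^\top\epsilon}{|\wh X|}\Rightarrow N(k,2).
\]
So the truncation is negligible, and $\Pi_n\{\beta>0\}\Rightarrow\Phi(N(k,2))$, where $\Phi$ is the standard normal distribution function. For $K\asymp(\sqrt ns_n)^{1/2}$ the same calculation holds with $k=0$, and Theorem \ref{thm:bvm}(ii) applies. The law of $\Pi_n^G$ does not depend on $K$, so $\Pi_n^G\{\beta>0\}\Rightarrow\Phi(N(0,2))$. The two limits differ when $k>0$.

(ii) Now $|\wh X|^2=v^\top Pv\to\infty$ and $\wh X^\top Y/|\wh X|^2\to1$ in probability. Thus $\Pi_n$ concentrates at $(1,0)$. Since $X=v$, the density of $\Pi_n^G$ depends on $\theta$ only through $\beta+\lambda$. It therefore gives mass $O(\delta)$ to the ball of radius $\delta$ around $(1,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
For $z\in\ell^1$ and $\theta_0\in E\subset\Theta$, let
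\[
\Psi_E(z)=\sup_{\theta\in E}\{2x_\theta\,\mathbf c_\theta\cdot z-x_\theta^2\}.
\]
Only points with $x_\theta\le2\|z\|_1$ matter. Hence $0\le\Psi_E(z)\le\|z\|_1^2$ and
\[
|\Psi_E(z)-\Psi_E(z')|\le4\max(\|z\|_1,\|z'\|_1)\|z-z'\|_1 .
\]
Put $\Psi=\Psi_\Theta-\Psi_{\{\varphi=\varphi(\theta_0)\}}$. Let $F_n$ and $q_n$ be the distribution and quantile functions of $\Psi(g_n)$.

We have $Q_{\theta_0}(\theta_0)=0$. By Lemma \ref{lem:expand}(iii), both suprema in $T_n(\theta_0)$ may be restricted to $x_\theta\le O_P(1)$. Parts (i) and (ii) of that lemma then give
\[
T_n(\theta_0)=\Psi(g_n)+o_P(1),\qquad\theta_0\in\wh\Theta\ \text{ w.p.a.1}.
\]
With $g^*_{\theta'}=(G^*_{\theta'}(e_j))_j$, we also have $Q^*_{\theta_0}(\theta)=2x_\theta\mathbf c_\theta\cdot g^*_{\theta_0}-x_\theta^2(1+o_P(1))$, uniformly in $\theta$. By Lemma \ref{lem:mult}, the L\'evy distance between $F_n$ and the conditional law of $T_n^*(\theta_0)$ is $o_P(1)$. For every small $\delta>0$, w.p.a.1,
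\begin{equation}\label{quant}
q_n(1-\alpha-\delta)-\delta\le\wh q_n(\theta_0)\le q_n(1-\alpha+\delta)+\delta .
\end{equation}

(i) For $\delta<\varepsilon/2$, the coverage probability is at least $F_n(q_n(1-\alpha-\delta))-o(1)\ge1-\alpha-\delta-o(1)$. Let $\delta\to0$.

(ii) Now $\Psi=\Psi_\Theta$. By \eqref{quant}, it suffices to show that $F_n$ is Lipschitz near the quantiles appearing there, uniformly in $n$ and in small $\delta$.

We first bound these quantiles from below. Since $\Theta$ contains a ball and $\operatorname{tr}V_0\ge c$, some $\theta_1\in\Theta$ satisfies $(\theta_1-\theta_0)^\top V_0(\theta_1-\theta_0)\ge c$. Fix $b>0$ and take $\theta=\theta_0+b(\theta_1-\theta_0)/\sqrt n$. Then $x_\theta\le Cb$, and $n\operatorname{Var}G_n(\theta)\ge n\E_0(\Gamma_2f_{\theta,\theta_0})^2\ge cb^2$ for large $n$. Hence
\[
1-F_n(b^2)\ge P_0\{2\sqrt nG_n(\theta)>Cb^2\}\ge\tfrac12-Cb .
\]
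Choose $b$ so small that the right side exceeds $\alpha$. Then $q_n(1-\alpha-\delta)>b^2$ for all small $\delta$.

The function $\Psi_\Theta$ is convex, and Gaussian measures are log-concave (Borell, 1974). So $\log F_n$ is concave on $(0,\infty)$. For a centered Gaussian vector, the probability of a symmetric coordinate box is at least the product of the marginal probabilities (\v Sid\'ak, 1967). Therefore
\[
F_n(b^2/4)\ge P_0\{\|g_n\|_1\le b/2\}\ge\prod_jP_0\{|g_{nj}|\le b/(4j^2)\}\ge c ,
\]
because $g_{nj}$ has standard deviation at most $Cj^{-4}$. By concavity, the slope of $\log F_n$ on $[b^2/2,\infty)$ is at most $4|\log c|/b^2$. The same bound holds for $F_n$, as required.

(iii) Assumption \ref{as:first} also holds at the larger scale $s_n$. At that scale, \eqref{bern} and Assumption \ref{as:rel} give
\[
|f_{\theta',\theta_0}(y,S_i\oplus t)|+s_n|\partial_tf_{\theta',\theta_0}(y,S_i\oplus t)|\le C\rho(\theta',\theta_0)M(y),\qquad t\in[-2s_n,2s_n]^J .
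\]
If $\theta'\in\Theta_I$, the left side vanishes. Then $Q_{\theta'}=Q_{\theta_0}$ and $Q^*_{\theta'}=Q^*_{\theta_0}$, which proves the first claim.

For general $\theta'$, the display gives $\wh D(\theta_0,\theta')\le O_P(\kappa_n/s_n)\rho(\theta',\theta_0)$. Lemma \ref{lem:expand}(iii) at scale $s_n$ now yields, uniformly in $\theta'$,
\begin{equation}\label{power}
\sup_\Theta Q_{\theta'}\ge Q_{\theta'}(\theta_0)\ge cn\rho^2(\theta',\theta_0)-O_P(1)\sqrt n\rho(\theta',\theta_0).
\end{equation}
By \eqref{rep} and Lemma \ref{lem:expand}(ii) at scale $\kappa_n$, w.p.a.1, $T_n^*(\theta')\le2\|g^*_{\theta'}\|_1^2$ for all $\theta'$. Lemma \ref{lem:mult}(i) and Markov's inequality give $\sup_{\theta'}\wh q_n(\theta')=O_P(1)$. The second claim follows from \eqref{power}.

(iv) By Proposition \ref{prop:rel}(i), \eqref{power} holds with $s_n=1$. With \eqref{lower}, it shows that $n|\theta'-\theta_0|^2$ and $-\Lambda_n(\theta')$ are at most $O_P(1/\kappa_n)$, uniformly over $\theta'\in\wh\Theta$. Note that $n\kappa_n\to\infty$ by Assumption \ref{as:first}(i).

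Only points with $\ell_n(\theta)\ge\ell_n(\theta')$ matter in $T_n(\theta')$. By Lemma \ref{lem:expand}(iii), they too satisfy $n|\theta-\theta_0|^2=O_P(1/\kappa_n)$. At such points the penalty is at most $O_P(\kappa_n^2)\,n|\theta-\theta'|^2=o_P(1)$. So, uniformly on $\wh\Theta$,
\[
T_n(\theta')=T^0_n(\theta'_j)+o_P(1),\qquad T_n^0(t)=2\Big\{\max_\Theta\ell_n-\max_{\theta_j=t}\ell_n\Big\}.
\]
By \eqref{lan} and the bound following it, $T_n^0(t)\ge cn(t-\theta_{0j})^2-O_P(1)$ for all $t$. When $\sqrt n|t-\theta_{0j}|$ is bounded, they also give, uniformly,
\[
T_n^0(t)=n(t-\wh\theta_{n,j})^2/(V_0^{-1})_{jj}+o_P(1).
\]
For these $t$, the constrained maximizer $\theta'$ lies in $\wh\Theta$ w.p.a.1, since $\sup_\Theta Q_{\theta'}\le T_n^0(t)$.

It remains to find the critical values. For $\theta'\in\wh\Theta$, \eqref{lower} restricts the suprema in $T_n^*(\theta')$ to $\theta=\theta'+h/\sqrt n$ with $|h|\le C\|g^*_{\theta'}\|_1$. By \eqref{taylor} and Lemmas \ref{lem:expand}(ii) and \ref{lem:mult}(i), $Q^*_{\theta'}(\theta)$ there equals $2h^\top G^*_{\theta_0}(\dot l)-h^\top V_0h$ plus an error that vanishes in conditional probability, uniformly in $\theta'$. Thus $T_n^*(\theta')$ is approximated by $(V_0^{-1}G^*_{\theta_0}(\dot l))_j^2/(V_0^{-1})_{jj}$. By Lemma \ref{lem:mult}(ii), uniformly on $\wh\Theta$,
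\[
\wh q_n(\theta')\to_Pz_{1-\alpha/2}^2(V_0^{-1}\Omega_0V_0^{-1})_{jj}/(V_0^{-1})_{jj}.
\]
Solving $T_n(\theta')\le\wh q_n(\theta')+\varepsilon$ for $\theta'_j$ gives the stated interval.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pt}]
Each choice probability is the integral of a normal density over a fixed cone, or a mixture of such integrals. By dominated convergence, the integral is holomorphic in the mean and covariance near any compact set of real means and positive definite covariances. The probabilities are positive on $\Theta\times\mathcal S$, so their logarithms are holomorphic and bounded on a complex neighborhood. Assumption \ref{as:smooth} holds with constant $M$.

Raising $\mu_1$ in all classes lowers the probability of alternative $0$ at a rate that is bounded away from zero on compact sets. Hence $\operatorname{tr}V_0\ge c$ uniformly.

Lemma \ref{lem:ls} gives $r_n=n^{-\tau/(2\tau+d)}$, so that $\sqrt nr_n^2=n^{-\eta}$. It also gives $\max_i|\Delta_i|=o_P(n^{-\eta})$ and $R_n(h^{(n)})=O_P(n^{-\eta})$. Thus Assumption \ref{as:first} holds along any bounded sequence $(A,B)$ whenever $a_nn^{-\eta}=o(\kappa_n)$.

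Part (i) follows from Proposition \ref{prop:rel}(ii) and Theorem \ref{thm:bvm}, with $\kappa_n=\min(1,s_n)$. Part (ii) follows from Theorem \ref{thm:boot}. The stated uniformity holds because the sequences of parameters are arbitrary.
\end{proof}

\section{Proofs of Technical Lemmas}

Assumptions \ref{as:design} to \ref{as:smooth} are in force throughout. Lemmas \ref{lem:couple}, \ref{lem:expand} and \ref{lem:mult} also use Assumption \ref{as:first}. We rely on two published results.

\emph{Resolution of singularities} (Hironaka, 1964; Atiyah, 1970; Watanabe, 2009, Chapter 2). Take finitely many real analytic functions near a point of $\R^q$, none identically zero. There is a proper analytic map $\varpi$ from a $q$-dimensional real analytic manifold onto a neighborhood of the point, which is an isomorphism away from the zeros of the functions. Every point of the manifold is the origin of coordinates in which each function composed with $\varpi$, and the Jacobian determinant of $\varpi$, is a monomial times a nonvanishing analytic function.

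\emph{Yurinskii's coupling} (Pollard, 2002, Chapter 10, Theorem 10). Take independent centered vectors in $\R^k$ whose third absolute moments sum to $b$, and let $\delta>0$. Their sum can be coupled with a centered normal vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $Cb'(1+|\log b'|/k)$. Here $b'=bk\delta^{-3}$ and $C$ is universal.

\begin{lemma}\label{lem:series}
Let $U=(U^{(1)},U^{(2)})$ take values in a compact box $\mathcal U=\mathcal U_1\times\mathcal U_2$. Suppose that the law of $U^{(2)}$ given $U^{(1)}$ almost surely has a nonzero absolutely continuous component. Let $\mathcal L$ be a closed ball of linear maps into the space of $S$, let $M$ correspond to a box containing $\mathcal L\mathcal U$, and put $\mu(dy,du)=e^{-M(y)}\nu(dy)P_U(du)$.

Then there are a complex neighborhood $\mathcal D$ of $\mathcal U$, a $\nu$-null set, and functions $e_j(y,u)$ with the following properties.

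(i) Each $e_j$ is holomorphic in $u\in\mathcal D$ and real for real $u$. The norms $\|e_j\|=\sup_{y,\,u\in\mathcal D}|e_j(y,u)|/M(y)$ are $O(j^{-q})$ for every $q$.

(ii) For all $\theta,\theta'\in\Theta$, $L\in\mathcal L$ and $\varrho\ge\|f_{\theta,\theta'}(\cdot,L\,\cdot)\|_{L^2(\mu)}$, there are $c_j\in[-1,1]$ such that
\[
f_{\theta,\theta'}(y,Lu)=\varrho\sum_jc_je_j(y,u)
\]
for all $y$ outside the null set and all $u\in\operatorname{supp}(U^{(1)})\times\mathcal U_2$.
\end{lemma}

\begin{proof}
Write $\vartheta=(\theta,\theta',L)$ and $F(\vartheta)(y,u)=f_{\theta,\theta'}(y,Lu)$. Choose convex complex neighborhoods $\mathcal O$ of $\Theta^2\times\mathcal L$ and $\mathcal D$ of $\mathcal U$ on which $F$ is holomorphic and $\|F(\vartheta)\|\le2$. Since $e^{-M}\le p_\theta$, all powers of $M$ are $\mu$-integrable. Hence $\mathcal K(\vartheta)=\int F(\vartheta)^2d\mu$ is real analytic on the real part of $\mathcal O$.

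Call a function \emph{negligible} if, for $\nu$-almost every $y$, it vanishes on $\operatorname{supp}(U^{(1)})\times\mathcal U_2$. A function $e$ that is holomorphic in $u$ and zero in $L^2(\mu)$ is negligible. Indeed, for almost every $(y,u^{(1)})$, the analytic function $e(y,u^{(1)},\cdot)$ vanishes on a set of positive Lebesgue measure, and hence identically. Continuity extends this to all $u^{(1)}$ in the support.

If $\mathcal K\equiv0$, apply this observation to a countable dense set of $\vartheta$ and take $e_j=0$. Otherwise, resolve $\mathcal K$ near each point of $\Theta^2\times\mathcal L$. Rescale each coordinate system so that $\varpi$ extends holomorphically to the closed polydisc of radius $2$, maps it into $\mathcal O$, and satisfies
\[
c|z^{\mathbf k}|\le\|F(\varpi(z))\|_{L^2(\mu)}\le C|z^{\mathbf k}|,\qquad z\in[-1,1]^q ,
\]
for a multi-index $\mathbf k$. This is possible because the monomial for $\mathcal K\ge0$ has even exponents. By compactness and properness, the images of finitely many such cubes cover $\Theta^2\times\mathcal L$.

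On one cube, expand $F(\varpi(z))=\sum_{\mathbf j}F_{\mathbf j}z^{\mathbf j}$. Cauchy's estimates give $\|F_{\mathbf j}\|\le2^{1-|\mathbf j|}$. For each $\phi\in L^2(\mu)$, the analytic function $\langle F(\varpi(z)),\phi\rangle$ is $O(|z_i|^{k_i})$ for every $i$. Its Taylor coefficients with $j_i<k_i$ therefore vanish. So $F_{\mathbf j}$ is zero in $L^2(\mu)$, and hence negligible, unless $\mathbf j\ge\mathbf k$ coordinatewise.

Discard these countably many negligible terms. If $\varrho=0$, then $z^{\mathbf k}=0$ and the remaining series vanishes. If $\varrho>0$, it equals
\[
\varrho\sum_{\mathbf j\ge\mathbf k}\frac{cz^{\mathbf j}}{\varrho}\,\frac{F_{\mathbf j}}c,\qquad\text{where}\quad\frac{c|z^{\mathbf j}|}\varrho\le\frac{c|z^{\mathbf k}|}\varrho\le1 .
\]
List the functions $F_{\mathbf j}/c$ from all cubes in order of degree. Their number grows polynomially with the degree and their norms decay geometrically, which gives (i).
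\end{proof}

For the next lemma, define
\[
\ZZ(e)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{e(Y_i,\wh U_i)-\int e(y,\wh U_i)p_{\theta_0}(y\mid\wh S_i)\,d\nu(y)\Big\},\qquad\ZZ=(\ZZ(e_j))_j .
\]

\begin{lemma}\label{lem:couple}
On an extension of the probability space there is a centered Gaussian vector $g_n\in\ell^1$, with the covariance of $(\Gamma e_j)_j$, such that $\|\ZZ-g_n\|_1=o_P(1/a_n)$. The standard deviation of $g_{nj}$ is at most $C\|e_j\|$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, derivatives of order $k$ of $p_\theta(y\mid\sigma)$ are bounded by $C_kM(y)^kp_\theta(y\mid\sigma)$, and those of $e=e_j$ by $C_k\|e\|M(y)$. The moment bounds in Assumption \ref{as:smooth} permit differentiation under the integral. Thus $H_{\theta_0}e$ has $C^k$ norm at most $C_k\|e\|$ on $\mathcal U$, uniformly in $n$.

\emph{Linearization.} Split $\ZZ(e)$ as
\begin{multline*}
\frac1{\sqrt n}\sum_i\Big\{e(Y_i,\wh U_i)-\int e(y,\wh U_i)p_{\theta_0}(y\mid S_i)d\nu\Big\}\\
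+\frac1{\sqrt n}\sum_i\int e(y,\wh U_i)\big\{p_{\theta_0}(y\mid S_i)-p_{\theta_0}(y\mid\wh S_i)\big\}d\nu .
\end{multline*}
Given the first-stage data, the terms of the first sum are independent and centered. That sum differs from $n^{-1/2}\sum_i(\Gamma_2e)_i$ by a variable whose conditional second moment is at most $C\|e\|^2n^{-1}\sum_i|\Delta_i|^2/\kappa_n^2$. Since $\wh v_i=v_i-\Delta_i$, Taylor's theorem shows that the $i$th integral in the second sum is
\[
H_{\theta_0}e(U_i)^\top\Delta_i+O(\|e\|\,|\Delta_i|^2/\kappa_n).
\]
Let $h^j$ be $H_{\theta_0}e_j$ at $t=0$, multiplied by a fixed smooth cutoff that equals one on the support of $(W,v,\xi(Z))$. Summing over $j$,
\[
\sum_j\Big|\ZZ(e_j)-\frac1{\sqrt n}\sum_i(\Gamma e_j)_i\Big|\le O_P\Big(\frac{r_n+\sqrt nr_n^2}{\kappa_n}\Big)+\sum_j|R_n(h^j)| .
\]
The first term on the right is $o_P(1/a_n)$ by Assumption \ref{as:first}(i).

\emph{The first-stage remainder.} For real numbers $y_j$ and independent random signs, $|\sum_{j\le k}\pm y_j|\ge\max_{j\le k}|y_j|$ with probability at least $1/2$. As $R_n$ is linear,
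\[
P_0\Big\{a_n\max_{j\le k}j^2|R_n(h^j)|>\delta\Big\}\le2\max_{\pm}P_0\Big\{a_n\Big|R_n\Big(\sum_{j\le k}\pm j^2h^j\Big)\Big|>\delta\Big\}.
\]
The functions on the right have bounded derivatives of each order, uniformly in $n$, $k$ and the signs. By Assumption \ref{as:first}(ii), the right side tends to zero uniformly in $k$. Hence $\sum_j|R_n(h^j)|=o_P(1/a_n)$.

\emph{Coupling.} We have $|\Gamma e_j|\le C\|e_j\|M(Y)$. Apply Yurinskii's coupling to the first $k=\lceil\log n\rceil$ coordinates, with $b\le Cn^{-1/2}$ and $\delta=k^{-2}$. The $\ell^1$ error is at most $3k^{-3/2}$ w.p.a.1. Extend the normal vector to a Gaussian sequence with the required covariance. The remaining coordinates of either sequence have expected $\ell^1$ norm at most $C\sum_{j>k}\|e_j\|=o(1/k)$.
\end{proof}

\begin{lemma}\label{lem:expand}
The following hold w.p.a.1, with stochastic orders uniform in $\theta,\theta'\in\Theta$.

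(i) $|\Lambda_n(\theta)-\Lambda_n^G(\theta)|\le o_P(a_n^{-1})x_\theta+o_P(a_n^{-2})x_\theta^2+Cx_\theta^3/\sqrt n$.

(ii) $|\wh\rho^2-\rho^2|+|\wh D^2-D_{\kappa_n}^2|\le o_P(1)\br^2$ at every pair $(\theta,\theta')$.

(iii) $Q_{\theta_0}(\theta)\le O_P(1)x_\theta-cx_\theta^2$. Under Assumption \ref{as:rel}, also $\Lambda_n(\theta)\le O_P(1)x_\theta-cx_\theta^2$.
\end{lemma}

\begin{proof}
(i) Write $f=f_{\theta,\theta_0}$, and let $\mathbb A\phi=n^{-1}\sum_i\int\phi(y,\wh S_i)p_{\theta_0}(y\mid\wh S_i)d\nu$. Because $\mathbb Ae^f=1$, we have the exact identity
\begin{equation}\label{ident}
\Lambda_n(\theta)=x_\theta\,\mathbf c_\theta\cdot\ZZ-n\mathbb A(e^f-1-f).
\end{equation}
The inequality $|e^f-1-f-f^2/2|\le|f|^3(1+e^f)/6$, the bound \eqref{bern}, and $e^fp_{\theta_0}=p_\theta$ give
\[
|\mathbb A(e^f-1-f)-\mathbb Af^2/2|\le C\br^3 .
\]
By \eqref{bern}, replacing $\wh S_i$ by $S_i$ changes $\mathbb Af^2$ by at most $C\br^2n^{-1}\sum_i|\Delta_i|/\kappa_n$. The resulting average has mean $\rho^2$. By \eqref{rep}, it deviates from this mean by at most
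\[
\br^2\sum_{j,k}\Big|\frac1n\sum_im_{jk}(U_i)-\E_0m_{jk}(U_1)\Big|,\qquad m_{jk}(u)=\int(e_je_k)(y,u)\,p_{\theta_0}(y\mid L_nu)\,d\nu .
\]
The double sum has expectation at most $Cn^{-1/2}\sum_{j,k}\|e_j\|\|e_k\|$. Therefore
\begin{equation}\label{quad}
|\mathbb Af^2-\rho^2|\le O_P(r_n/\kappa_n+n^{-1/2})\br^2=o_P(a_n^{-2})\br^2,
\end{equation}
where we used $a_n^2r_n\le a_n\sqrt nr_n^2$. Lemma \ref{lem:couple} completes the proof of (i).

(ii) By \eqref{bern}, replacing $\wh S_i$ by $S_i$ changes $\wh\rho^2$ and $\wh D^2$ by at most $C\br^2n^{-1}\sum_iM(Y_i)^2|\Delta_i|/\kappa_n=o_P(1)\br^2$. The resulting averages have means $\rho^2$ and $D_{\kappa_n}^2$. Expand them by \eqref{rep} as above. The $(j,k)$ summand is bounded by $4\|e_j\|\|e_k\|M(Y_i)^2$, so the deviations are $O_P(n^{-1/2})\br^2$.

(iii) Since $|f|\le2M$, we have $e^f-1-f\ge f^2/(2+2|f|)\ge f^2/(6M)$. By the Cauchy--Schwarz inequality and \eqref{bern},
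\[
(\mathbb Af^2)^2\le\mathbb A(f^2/M)\,\mathbb A(f^2M)\le C\br^2\,\mathbb A(e^f-1-f).
\]
With \eqref{quad}, this shows that $\mathbb A(e^f-1-f)\ge c\br^2$ wherever $\rho/\br$ is bounded away from zero. Then \eqref{ident} gives the claim for $\Lambda_n$, and also the claim for $Q_{\theta_0}$ when $\rho^2\ge\br^2/2$. When $\rho^2<\br^2/2$, use $\mathbb A(e^f-1-f)\ge0$ and the bound $\wh D^2\ge\br^2/3$ from (ii).
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mathcal V(t)=\Pi\{\rho(\theta,\theta_0)\le t\}$.

(i) $\mathcal V(t)\ge ct^p$ for $0<t\le1$, uniformly in $\gamma$.

(ii) For fixed $\gamma$ there are $C,q$ such that $\mathcal V(Rt)\le CR^q\mathcal V(t)$ for all $R\ge1$ and $0<t\le1$.
\end{lemma}

\begin{proof}
(i) For small $c$, the set $\theta_0+ct(\Theta-\theta_0)$ lies in $\Theta\cap\{\rho\le t\}$.

(ii) The function $\rho^2(\cdot,\theta_0)$ is real analytic near $\Theta$, and we may assume that it is not identically zero. Resolve it together with the nonzero polynomials defining $\Theta$, and cover $\Theta$ by the images of finitely many coordinate cubes. On each cube, $\rho\asymp|z^{\mathbf k}|$ and the Jacobian has modulus $\asymp|z^{\mathbf h}|$. Up to a null set, the preimage of $\Theta$ is a union of orthants.

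For $t$ below some $t_0>0$, the cubes with $\mathbf k=0$ do not contribute. A change of variables then gives
\[
c\sum I(ct)\le\mathcal V(t)\le C\sum I(Ct),\qquad I(t)=\int_{[0,1]^p}1\{z^{\mathbf k}\le t\}z^{\mathbf h}dz ,
\]
where the sums run over the remaining cubes that contain such an orthant. If $k_i\ge1$, dividing $z_i$ by $R^{1/k_i}$ shows that $I(Rt)\le R^{(h_i+1)/k_i}I(t)$. This proves the claim when $Rt\le t_0$. Otherwise $\mathcal V(Rt)\le1\le(Rt/t_0)^p\le CR^p\mathcal V(t)$ by (i).
\end{proof}

\begin{lemma}\label{lem:mult}
(i) Uniformly in $\theta'\in\Theta$, $\E^*\|g^*_{\theta'}\|_1=O_P(1)$ and $\E^*\|g^*_{\theta'}-g^*_{\theta_0}\|_1\le O_P(1)|\theta'-\theta_0|$.

(ii) Given the data, $g^*_{\theta_0}$ can be coupled with a vector $g'$ that has the unconditional law of $g_n$, so that $\E^*\|g^*_{\theta_0}-g'\|_1=o_P(1)$.
\end{lemma}

\begin{proof}
The quantity $\wh\psi_{i,\theta'}(e_j)$ and its Lipschitz constant in $\theta'$ are at most $C\|e_j\|M(Y_i)$. This gives (i). It also bounds the conditional expected $\ell^1$ norm of the coordinates beyond $k$ by $O_P(1)\sum_{j>k}\|e_j\|$.

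For (ii), it is therefore enough to couple any fixed number of coordinates. This can be done with square roots of the covariance matrices once we show that, for each $j$,
\[
\frac1n\sum_i\big\{\wh\psi_{i,\theta_0}(e_j)-(\Gamma e_j)_i\big\}^2=o_P(1).
\]
Replacing $(\wh U_i,\wh S_i,\wh v_i)$ by $(U_i,S_i,v_i)$ costs $O_P(r_n^2/\kappa_n^2)$ in empirical mean square, since cell averaging is an orthogonal projection of $\R^n$.

Let $\bar h(Z)=\E_0[h^j\mid Z]$. The cell averages of $h^j-\bar h$ have expected empirical mean square at most $C/n$ times the number of cells, which tends to zero. The expected empirical mean square error from cell averaging $\bar h$ is at most the squared $L^2(P_Z)$ distance from $\bar h$ to the functions that are constant on cells. This distance tends to zero uniformly on compact subsets of $L^2(P_Z)$. By the Arzel\`a--Ascoli theorem applied to $h^j$, the function $\bar h$ stays in such a subset as $n$ varies.
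\end{proof}

\begin{lemma}\label{lem:ls}
Consider the design and estimator of Assumption \ref{as:pt}, but with any $\tau>0$ and any $K\to\infty$ such that $K=O(\sqrt n)$. Let $b_K\le CK^{-\tau/d}$ be the uniform distance from $\zeta_0$ to the piecewise polynomials. Then, for $h^{(n)}$ as in Assumption \ref{as:first}(ii),
\begin{gather*}
\frac1n\sum_i|\Delta_i|^2=O_P(K/n+b_K^2),\qquad\max_i|\Delta_i|=O_P\big(\sqrt{K\log n/n}+b_K\big),\\
R_n(h^{(n)})=O_P\big(K/\sqrt n+K^{-\tau/d}+\sqrt nK^{-\tau/d}b_K\big).
\end{gather*}
\end{lemma}

\begin{proof}
Treat one equation at a time, and let $P$ be the projection matrix. Then $\Delta=Pv-(I-P)\zeta_0$, which gives the first bound.

By Bernstein's inequality and a union bound, w.p.a.1 each cube contains $\asymp n/K$ observations and its rescaled Gram matrix has eigenvalues bounded away from zero. Each row of $P$ then has $O(n/K)$ nonzero entries, each of size $O(K/n)$. Hoeffding's inequality given the $Z_i$ yields the second bound.

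For the third, let $\bar h_i=\E_0[h_i\mid Z_i]$ and $\tilde h_i=h_i-\bar h_i$. Since $v$ is independent of $Z$, the function $\bar h$ lies in a fixed H\"older ball of order $\tau$. So $|(I-P)\bar h|\le C\sqrt nK^{-\tau/d}$. Now
\[
\sqrt nR_n(h)=\tilde h^\top Pv-\bar h^\top(I-P)v-\tilde h^\top(I-P)\zeta_0-\bar h^\top(I-P)\zeta_0 .
\]
Given the $Z_i$, the diagonal part of the first term is at most $C\operatorname{tr}P\le CK$ in modulus. Its off-diagonal part is centered, with variance at most $C\sum_{i,k}P_{ik}^2\le CK$. The second and third terms are centered, with variances at most $CnK^{-2\tau/d}$. The last term is at most $CnK^{-\tau/d}b_K$ in modulus, by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
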